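\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\opP}{\operatorname{P}}
\newcommand{\opE}{\operatorname{E}}
\newcommand{\negl}{\operatorname{negl}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\dt}[1]{\boldsymbol{#1}}
\newcommand{\rd}[1]{\boldsymbol{\mathsf{#1}}}
\newcommand{\setD}{\mathcal D}
\newcommand{\setU}{\mathcal U}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Recovery of Matrices with Low Description Complexity\\ Can Be as Hard as Learning with Errors}
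\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random matrix supported on a set of Hausdorff dimension $s$ is almost surely determined by $k>s$ generic linear measurements, even of rank one. We show that this threshold is, in general, out of reach of efficient algorithms, provided that learning with errors (LWE) with polynomial modulus is hard for polynomial-size circuits. The measurements are Gaussian, either dense or of rank one. For every $\varepsilon>0$, we exhibit $n\times n$ matrices that exhaustive search recovers from $\varepsilon n^2$ measurements, but that no polynomial-size circuit estimates with vanishing mean-square error per entry from $(1-\varepsilon)n^2$ measurements. Their entries are i.i.d.\ on a self-similar Cantor set depending on $n$. The measurements are noiseless and may be read to any polynomial number of digits. For recovery to polynomially many digits, the same gap occurs with an entry distribution that does not depend on $n$.
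We also consider matrices with $N$ entries of which $s=N^\theta$ are nonzero, observed in sufficiently small inverse-polynomial noise. Here, exhaustive search needs only $(1+\varepsilon)s$ dense Gaussian measurements, whereas efficient recovery needs $(2(1-\theta)/\theta-o(1))s$. For sufficiently large polylogarithmic $s$ and under subexponential LWE, it needs $\Omega(s\log N/\log\log N)$, which matches $\ell_1$-minimization up to the factor $\log\log N$.
\end{abstract}

\section{Introduction}

Suppose that a structured matrix $\dt X\in\R^{m\times n}$ is to be reconstructed from
\begin{align}\label{eq:model}
\Phi(\dt X)=(\langle\rd A_1,\dt X\rangle\ \dots\ \langle\rd A_k,\dt X\rangle)\tp,
\end{align}
where $k$ is smaller than the number $N=mn$ of entries. We consider the two standard ensembles of independent measurement matrices. In the \emph{dense} ensemble, $\rd A_i$ has i.i.d.\ standard Gaussian entries. In the \emph{rank-1} ensemble, $\rd A_i=\rd a_i\rd b_i\tp$ with independent standard Gaussian vectors $\rd a_i$ and $\rd b_i$. How large does $k$ have to be if the reconstruction must run in polynomial time?

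Without a bound on the running time, there is a very general answer. Riegler, Koliander, Stotz, and B\"olcskei \cite[Theorems 2.1 and 2.2]{rksb} prove that $k>s$ generic rank-1 measurements suffice, with probability one, for every random matrix supported on a set of Hausdorff dimension $s$. With upper Minkowski dimension in place of Hausdorff dimension, and an arbitrarily small error probability, they obtain H\"older continuous decoders. Their examples range from sparse and low-rank matrices to attractors of iterated function systems. Related thresholds appear in \cite{wv,abdkr,llb}. None of these results bounds the running time of the decoder.

Efficient decoders are known in particular cases. Nuclear norm minimization recovers low-rank matrices from a number of rank-1 measurements proportional to the dimension \cite{cz}, and $\ell_1$-minimization stably recovers $s$-sparse matrices from $O(s\log(N/s))$ dense measurements \cite{crt}. For i.i.d.\ entries, message passing achieves vanishing mean-square error at every rate above the upper information dimension, if the measurement matrix is designed for this purpose \cite{djm}. Exact measurements also admit algorithms of a different kind: lattice basis reduction recovers a bounded integer vector from a \emph{single} Gaussian measurement known to polynomially many digits \cite{gkz}.

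Evidence for a computational barrier in sparse regression with Gaussian design comes from the overlap gap property \cite{gz} and from low-degree polynomials \cite{fp}. Such evidence concerns restricted classes of algorithms and, in view of \cite{gkz}, does not carry over to noiseless measurements. Lower bounds against all efficient algorithms require a complexity assumption. Gupte, Vafa, and Vaikuntanathan \cite{gvv24} derive the hardness of sparse regression from lattice problems for ill-conditioned designs and, for essentially isotropic Gaussian designs, in a regime where the solution is not identifiable. In \cite{gjppx}, posterior sampling is shown to be intractable for priors that encode a one-way function. Lattice-based hardness is also known for Gaussian measurements followed by a periodic nonlinearity and noise \cite{szb}. We are not aware of an earlier reduction from a standard assumption to identifiable, noiseless compressed sensing with Gaussian measurements and i.i.d.\ entries, or to identifiable sparse recovery with isotropic Gaussian design.

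\emph{Contributions.}
We give such reductions from learning with errors (LWE) \cite{regev}. Let $\setD$ be a set of integer matrices of norm at most $R$, let $Q\geq5R$, and consider the self-similar random matrix $\sum_{j\geq1}Q^{-j}\rd D_j$ with independent digits $\rd D_j$ uniform on $\setD$. Its support has Hausdorff dimension $\log|\setD|/\log Q$. We show that, for polynomially large $R$ and $Q$ and sufficiently large $\setD$, efficient recovery from noiseless measurements requires
\begin{align}
k\geq(1-o(1))\frac{\log|\setD|}{\log R}.
\end{align}
Increasing $Q$ thus lowers the dimension but leaves the computational lower bound unchanged. The resulting gap can extend from $\varepsilon N$ to $(1-\varepsilon)N$, even though the entries are i.i.d.\ and nearest points in their support are easy to compute. The same bound holds for a single digit observed in inverse-polynomial noise, and this yields lower bounds for stable sparse recovery.

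Several ingredients come from lattice cryptography. Replacing a random matrix by an indistinguishable one that loses information is the lossiness argument of \cite{gkpv,mp}, and keeping one row truly random in order to obtain pseudorandomness follows \cite{akpw}. The conversion of LWE samples into apparently Gaussian vectors is in the spirit of \cite{brst,gvv22}. We adapt these tools to real bilinear measurements, in which there is no modular reduction. The main new step is the removal of the noise: we show, scale by scale, that the fine digits of a fractal act on every efficient algorithm like Gaussian noise.

All our lower bounds are conditional on LWE. They use digit sets that grow with $N$, and they give no gap for a fixed self-similar entry distribution such as the middle-thirds Cantor measure. Nor do they give a gap for low-rank matrices or for noiseless measurements of exactly sparse matrices.

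\emph{Organization of the paper.}
Section~\ref{sec:main} describes the computational model and states the general lower bounds. We apply them to sparse matrices in Section~\ref{sec:sparse} and to matrices with independent fractal entries in Section~\ref{sec:fractal}. Sections~\ref{sec:pth1}--\ref{sec:pflood} contain the proofs of the general results.

\emph{Notation.}
Matrices and vectors are set in boldface, and sans-serif letters indicate that they are random. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\norm{\cdot}_2$ for the associated norm, $\norm{\cdot}_\infty$ for the largest modulus of an entry, and $\sigma_1(\dt Z)\geq\sigma_2(\dt Z)\geq\dots$ for singular values. The least number of closed $\delta$-balls covering $\setU$ is $\mathcal N_\delta(\setU)$. Logarithms are natural. The vector $\dt\xi\in\R^k$ is standard Gaussian and independent of everything else. We identify $\Phi$ with the list of Gaussian variables defining it, so that a decoder for the rank-1 ensemble receives the $\rd a_i$ and $\rd b_i$.
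All objects may depend on $N\to\infty$, except for those called fixed or constant. A quantity is \emph{polynomial} if it is at most $N^{O(1)}$, and \emph{negligible}, written $\negl$, if it is $O(N^{-c})$ for every constant $c$. The number $k\geq1$ is always polynomial. Unless stated otherwise, results apply to both ensembles.

\section{Main Results}\label{sec:main}

We begin with the computational model.

\begin{definition}\label{def:eff}
A mapping is \emph{efficient} if it is computed by randomized Boolean circuits of polynomial size, one for each $N$. A real input is presented through its sign and $p$ binary digits on either side of the binary point, where $p$ is an arbitrary polynomial that may depend on the mapping. A \emph{test} is an efficient mapping into $\{0,1\}$. We write $\rd y\approx_a\rd y'$ if, for every test, the probabilities of accepting $\rd y$ and $\rd y'$ differ by at most $a+\negl$. For $a=0$, we write $\rd y\approx\rd y'$.
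\end{definition}

This covers every polynomial-time algorithm that may read as many leading digits of the exact data as its running time permits.

\begin{definition}\label{def:lwe}
Let $\ell$ be an integer with $\log N\leq\ell\leq N$. The assumption $\mathrm{LWE}(\ell)$ states the following. For every constant $c$, there are a polynomial integer $q\geq N^c$ and an efficiently samplable distribution $\chi$ on $\Z\cap[-\ell,\ell]$ such that any polynomial number of pairs
\begin{align}
(\rd v_i,\ \langle\rd s,\rd v_i\rangle+\mathsf e_i \bmod q)
\end{align}
is indistinguishable, in the sense of $\approx$, from as many independent uniform elements of $\Z_q^{\ell+1}$. Here, $\rd s\sim\chi^\ell$, the $\mathsf e_i\sim\chi$, and the uniform $\rd v_i\in\Z_q^\ell$ are independent.

\emph{Standard LWE} is $\mathrm{LWE}(\lceil N^\gamma\rceil)$ for every fixed $\gamma\in(0,1)$. \emph{Subexponential LWE} is $\mathrm{LWE}(\lceil\log^\nu N\rceil)$ for some fixed $\nu>1$.
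\end{definition}

Standard LWE follows from worst-case assumptions. For a prime $q=\ell^{O(1)}$ and rounded Gaussian errors of width $3\sqrt\ell$, distinguishing these pairs from uniform ones is, for uniform $\rd s$ and under a quantum reduction, at least as hard as approximating the length of a shortest vector in arbitrary $\ell$-dimensional lattices within a polynomial factor \cite{regev}. By \cite{acps}, $\rd s$ may be drawn from the error distribution instead. Truncating this distribution to $[-\ell,\ell]$ has a negligible effect.

A \emph{digit set of radius $R\geq1$} is a nonempty set $\setD\subseteq\Z^{m\times n}$ whose elements satisfy $\norm{\dt D}_2\leq R$. Put $w=1$ for the dense ensemble and $w=m+n$ for the rank-1 ensemble, and let
\begin{align}\label{eq:Lambda}
\Lambda(R)=(6\ell^4R)^k\,(3\ell NR)^{\ell w}.
\end{align}
Our first result concerns integer matrices observed in small noise.

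\begin{theorem}\label{th1}
Let $\rd D$ be uniform on a digit set $\setD$ of polynomial radius $R$, let $\sigma\in(0,1]$ with $1/\sigma$ polynomial, and let $g$ be efficient. Set $P=\opP[g(\Phi,\Phi(\rd D)+\sigma\dt\xi)=\rd D]$.
\begin{enumerate}
\item Under $\mathrm{LWE}(\ell)$, we have $P\leq\Lambda(R)/|\setD|+\negl$.
\item Fix $\alpha,\varepsilon\in(0,1)$, and suppose that $R\geq N^\alpha$ and $\log|\setD|\geq N^\alpha w$. Under standard LWE, $P$ is negligible provided that
\begin{align}\label{eq:threshold}
k\leq(1-\varepsilon)\frac{\log|\setD|}{\log R}.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:pth1}.\end{proof}

A measurement can resolve about $R/\sigma$ values, but the bound \eqref{eq:threshold} does not involve $\sigma$. It is the counting bound that one would expect if the measurement matrices had small integer entries. The reason is the following substitute for $\Phi$.

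\begin{proposition}\label{prp:lossy}
Assume $\mathrm{LWE}(\ell)$, and let $\setD$ be a digit set of polynomial radius $R$. For every constant $c$, there are jointly distributed random mappings $\widetilde\Phi$ and $h\colon\setD\to\R^k$ such that
\begin{enumerate}
\item $\widetilde\Phi$ is of the same form as $\Phi$ (dense or rank-1), and $\widetilde\Phi\approx\Phi$;
\item every realization of $h$ takes at most $\Lambda(R)$ values;
\item $\max_{\dt D\in\setD}\opP[\norm{\widetilde\Phi(\dt D)-h(\dt D)}_2>N^{-c}]$ is negligible.
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{sec:plossy}.\end{proof}

By \cite{gkz}, the conclusion of Theorem~\ref{th1} fails for $\sigma=0$. Our second result shows that, for self-similar matrices, the same lower bound holds without any noise.

\begin{theorem}\label{th2}
Assume standard LWE, let $m=n$, and fix $\alpha,\varepsilon\in(0,1)$. Let $\setD$ be a digit set of radius $R\geq N^\alpha$ with $\log|\setD|\geq2nN^\alpha$, let $Q\geq5R$ be a polynomial integer, and set
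\begin{align}\label{eq:selfsim}
\rd X=\sum_{j\geq1}Q^{-j}\rd D_j,
\end{align}
where the $\rd D_j$ are independent and uniform on $\setD$. If $k$ satisfies \eqref{eq:threshold}, then
\begin{align}
\opP\Big[\norm{g(\Phi,\Phi(\rd X))-\rd X}_2\leq\frac1{5Q}\Big]
\end{align}
is negligible for every efficient $g$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pth2}.\end{proof}

The support $\setU$ of $\rd X$ is the attractor of the similitudes $\dt X\mapsto(\dt X+\dt D)/Q$, $\dt D\in\setD$. It lies in the closed ball of radius $1/4$ about the origin, so its images under these similitudes are disjoint. Its Hausdorff and Minkowski dimensions therefore equal $s=\log|\setD|/\log Q$ \cite[Theorem 9.3]{falconer}, and $\mathcal N_\delta(\setU)\leq(Q/\delta)^s$ for $\delta\in(0,1)$. The threshold in \eqref{eq:threshold} exceeds $s$ by the factor $(1-\varepsilon)\log Q/\log R$, which can be any constant.

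Proposition~\ref{prp:lossy} alone cannot prove Theorem~\ref{th2}. The distribution of the $\widetilde\Phi$ that we construct is absolutely continuous, so for $k>s$ the exact value $\widetilde\Phi(\rd X)$ still determines $\rd X$, by \cite[Theorem 2.1]{rksb}. We shall first show that adding noise to exact measurements goes unnoticed. This holds for the following class of random matrices.

\begin{definition}\label{def:adm}
Let $m=n$, and let $T$ and $1/T$ be polynomial. Consider
\begin{align}
\rd X=\dt X_0+\sum_{j\geq1}\lambda_j\rd D_j,
\end{align}
where $\dt X_0$ is deterministic with polynomial norm, $\lambda_1\in(0,1]$ with $\log(1/\lambda_1)$ polynomial, and the $\rd D_j$ are independent and uniform on digit sets $\setD_j$ of radii $R_j$. This expansion is \emph{$T$-admissible} (for given $k$ and $\ell$) if there is a constant $C$ such that, for all sufficiently large $N$ and all $j$, we have $2\leq\lambda_j/\lambda_{j+1}\leq(Nj)^C$, $R_j\leq(Nj)^C$, and
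\begin{align}\label{eq:adm}
\log|\setD_j|\geq\log\Lambda(R_j)+N\log\big\lfloor4T\sqrt n+\tfrac54\big\rfloor+n\log^4N.
\end{align}
\end{definition}

\begin{proposition}\label{prp:flood}
Assume $\mathrm{LWE}(\ell)$. If $\rd X$ has a $T$-admissible expansion and $\sigma$ and $1/\sigma$ are polynomial, then
\begin{align}
(\Phi,\Phi(\rd X))\approx_{C_0k\sigma/T}(\Phi,\Phi(\rd X)+\sigma\lambda_1\dt\xi),
\end{align}
where $C_0$ is an absolute constant.
\end{proposition}
\begin{proof}See Section~\ref{sec:pflood}.\end{proof}

Finally, we record that the obstruction in these theorems is computational, and is not caused by the noise or by the finite number of digits. The next lemma is a finite-precision form of the covering argument in \cite{llb,rksb}.

\begin{lemma}\label{lem:search}
Fix $\varepsilon,C>0$. Suppose that the elements of $\setU\subseteq\R^{m\times n}$ have polynomial norm, that $\mathcal N_\delta(\setU)\leq(N^C/\delta)^s$ for all $\delta\in(0,1)$, and that $k\geq(1+\varepsilon)s$. Then there is a constant $C'$ with the following property. For every $\Delta\in(0,1)$, some decoder $g$ that reads $O(\log(N/\Delta))$ digits of each input satisfies
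\begin{align}
\opP\big[\norm{g(\Phi,\Phi(\dt X)+\sigma\dt\xi)-\dt X}_2\leq\Delta\big]=1-o(1),
\end{align}
uniformly over $\dt X\in\setU$ and $0\leq\sigma\leq(\Delta/N)^{C'}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

Two conventions are used in all reductions below. First, any parameter can be built into a circuit to polynomially many digits. By choosing its worst value for each $N$, we see that negligible bounds hold uniformly over parameters that obey common polynomial bounds. We may therefore condition on variables independent of $\Phi$, and chain polynomially many comparisons. Second, we compose tests with real arithmetic and with sampling from Gaussian distributions. Every real number passed to a test in this way has a density bounded by $2^{N^{O(1)}}$ and, outside an event of negligible probability, a modulus bounded by $2^{N^{O(1)}}$. With polynomially many guard digits, its first $p$ digits are thus computed correctly except with negligible probability.

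\section{Sparse Matrices}\label{sec:sparse}

The $s$-sparse matrices of norm at most $N$ satisfy the covering condition in Lemma~\ref{lem:search}. Exhaustive search hence recovers them from $(1+\varepsilon)s$ measurements, to any inverse-polynomial accuracy, at a sufficiently small inverse-polynomial noise level. An efficient decoder with this guarantee would, after rounding, recover sparse matrices with entries in $\{0,1\}$ exactly. The following theorem bounds the number of measurements it would need.

\begin{theorem}\label{th:sparse}
Fix $\varepsilon,\theta\in(0,1)$, and let $\sigma\in(0,1]$ with $1/\sigma$ polynomial. In each of the following cases, every efficient decoder recovers $\rd D$ from $(\Phi,\Phi(\rd D)+\sigma\dt\xi)$ with only negligible probability.
\begin{enumerate}
\item Standard LWE holds, the ensemble is dense, $\rd D$ is uniform on the $\{0,1\}$-matrices with $s=\lfloor N^\theta\rfloor$ ones, and
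\begin{align}
k\leq(1-\varepsilon)\frac{2(1-\theta)}{\theta}\,s.
\end{align}
\item Standard LWE holds, the ensemble is rank-1, $m=n$, $\theta<1/2$, $\rd D$ is uniform on the $\{0,1\}$-matrices with $s=\lfloor N^\theta\rfloor$ ones, all in the first column, and
\begin{align}
k\leq(1-\varepsilon)\frac{1-2\theta}{\theta}\,s.
\end{align}
\item $\mathrm{LWE}(\lceil\log^\nu N\rceil)$ holds, the ensemble is dense, $\rd D$ is uniform on the $\{0,1\}$-matrices with $s=\lceil\log^KN\rceil$ ones for a fixed $K>\nu$, and
\begin{align}
k\leq\frac{s\log N}{5K\log\log N}.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
In i) and iii), we have $R=\sqrt s$ and $\log|\setD|\geq s\log(N/s)$. Item i) is then a special case of Item ii) of Theorem~\ref{th1}. In iii), $\log|\setD|\geq(1-o(1))s\log N$, whereas
\begin{align}
\log\Lambda(R)=k\big(4\nu+\tfrac K2+o(1)\big)\log\log N+O(\ell\log N)\leq\big(\tfrac9{10}+o(1)\big)s\log N,
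\end{align}
so that Item i) of Theorem~\ref{th1} applies.

For ii), let $\rd d\in\{0,1\}^n$ be the first column of $\rd D$. Given dense measurements $\mathsf y_i=\langle\rd a_i,\rd d\rangle+(\sigma/n)\xi_i$, draw standard Gaussian vectors $\rd b_i$, with first entries $\mathsf b_{i1}$, and standard Gaussian variables $\xi_i'$. Except with negligible probability, $|\mathsf b_{i1}|\leq n/2$ for all $i$. In that case, the numbers
\begin{align}
\mathsf b_{i1}\mathsf y_i+\sigma\sqrt{1-\mathsf b_{i1}^2/n^2}\;\xi'_i
\end{align}
are distributed as the measurements $\rd a_i\tp\rd D\rd b_i$ in noise of level $\sigma$. The claim follows from i) for the format $n\times1$, with $2\theta$ in place of $\theta$.
\end{proof}

In particular, under standard LWE there is no constant $C$ such that $Cs$ Gaussian measurements permit efficient stable recovery at all polynomial sparsity levels. In the setting of iii), the $O(s\log N)$ measurements used by $\ell_1$-minimization \cite{crt} are optimal among efficient stable decoders up to a factor $O(\log\log N)$.

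\section{Matrices with Independent Fractal Entries}\label{sec:fractal}

In this section, $m=n$ and the measurements are noiseless. A gap already appears for Cantor sets generated by two similitudes.

\begin{example}
Let $\setD=\{0,1\}^{n\times n}$, $R=n$, and $Q=n^t$ with a fixed integer $t\geq2$. The entries of \eqref{eq:selfsim} are i.i.d.\ on a Cantor set with contraction ratio $n^{-t}$, and the support of $\rd X$ has dimension $s=n^2/(t\log_2n)$. By Theorem~\ref{th2}, standard LWE rules out efficient recovery from $(1-\varepsilon)ts$ measurements.
\end{example}

Larger digits move the lower bound close to $n^2$, where linear inversion takes over.

\begin{lemma}\label{lem:cube}
Fix $\varepsilon\in(0,1)$, and let $k\leq(1-\varepsilon)n^2$, $\beta=\lceil24/\varepsilon\rceil$, $\ell=\lceil N^{1/8}\rceil$, and $T=n^7$. For all sufficiently large $n$ and all integers $L\geq n^\beta$, the digit set $\{0,\dots,L-1\}^{n\times n}$ of radius $nL$ satisfies \eqref{eq:adm}.
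\end{lemma}
\begin{proof}
For large $n$, we have $6\ell^4n\leq n^3$, $4T\sqrt n+5/4\leq n^8$, and $\ell w=o(N)$. Uniformly in $L$, the right-hand side of \eqref{eq:adm} is therefore at most
\begin{align*}
(1-\varepsilon+o(1))N\log L+11N\log n\leq\big(1-\tfrac{13}{24}\varepsilon+o(1)\big)N\log L,
\end{align*}
while the left-hand side equals $N\log L$.
\end{proof}

For integers $B\geq2$ and $t\geq1$, let $\mu_{B,t}$ be the distribution of $\sum_{j\geq1}B^{-1-t(j-1)}\mathsf d_j$, with the $\mathsf d_j$ independent and uniform on $\{0,\dots,B-1\}$. In base $B$, every $t$-th digit is thus random and the others vanish. This is a self-similar measure on $[0,1]$ whose support has dimension $1/t$, and $\mu_{B,1}$ is the uniform distribution.

\begin{theorem}\label{th:uniform}
Assume standard LWE. Fix $\varepsilon\in(0,1)$ and an integer $t\geq2$, and let $B=n^{2\beta}$ with $\beta=\lceil24/\varepsilon\rceil$. Let $\rd X$ have i.i.d.\ entries with distribution $\mu_{B,t}$, and let $\rd U$ have i.i.d.\ entries uniform on $[0,1]$. For $k\leq(1-\varepsilon)n^2$, the following holds.
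\begin{enumerate}
\item $(\Phi,\Phi(\rd X))\approx_{O(1/n)}(\Phi,\Phi(\rd U))$.
\item There is a constant $c_\varepsilon>0$, depending only on $\varepsilon$, such that every efficient $g$ satisfies
\begin{align}
\opE\norm{g(\Phi,\Phi(\rd X))-\rd X}_2^2\geq(c_\varepsilon-o(1))\,n^2.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
Generate $\rd X$ and $\rd U$ from the same digit matrices $\rd D_j$, using $t=1$ for $\rd U$. With $L=n^\beta$, write $\rd D_1=L\rd D'+\rd D''$, where $\rd D'$ and $\rd D''$ are independent and uniform on $\{0,\dots,L-1\}^{n\times n}$. Condition on $\rd D'$ and put $\dt X_0=\rd D'/L$. By Lemma~\ref{lem:cube}, both matrices then have $n^7$-admissible expansions with $\lambda_1=1/B$ and digits $\rd D'',\rd D_2,\rd D_3,\dots$. Proposition~\ref{prp:flood} with $\sigma=n^4$ allows us to add $n^4\dt\xi/B$ to either measurement vector at a cost of $O(1/n)$. Since $\norm{\rd X-\rd U}_\infty\leq1/B$, we have $\opE\norm{\Phi(\rd X-\rd U)}_2\leq n^2/B$. The two noisy distributions are hence within total variation distance $n^{-2}$. This proves i), even for tests that depend on $\dt X_0$.

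For ii), we may assume that $g$ takes values in $[0,1]^{n\times n}$. Apply the above to the test that accepts with probability $\norm{g-\dt X_0}_2^2/N$. As the entries of $\rd X-\dt X_0$ and $\rd U-\dt X_0$ lie in $[0,1/L]$, the mean-square errors of $g$ for $\rd X$ and for $\rd U$ differ by $o(N)$. It remains to bound the latter. Fix $\Phi$ and the randomness of $g$, and denote the resulting mean-square error by $e$. Let $\Pi$ be the orthogonal projection onto a subspace of dimension $k'=\lfloor(1-\varepsilon)N\rfloor$ containing all measurement matrices, so that the estimate is a function of $\Pi\rd U$. The differential entropy of $\rd U$ is zero, and it is the sum of that of $\Pi\rd U$ and that of $\rd U-\Pi\rd U$ given $\Pi\rd U$. Bounding both by Gaussian entropies gives
\begin{align}
0\leq\frac{k'}2\log\frac{2\pi\mathrm e}{12}+\frac{N-k'}2\log\frac{2\pi\mathrm e\,e}{N-k'}.
\end{align}
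Thus $e\geq c_\varepsilon N$ with $c_\varepsilon=\varepsilon(2\pi\mathrm e)^{-1}(6/(\pi\mathrm e))^{1/\varepsilon}$.
\end{proof}

By Lemma~\ref{lem:search}, exhaustive search recovers the same $\rd X$ to any inverse-polynomial accuracy from $(1+\varepsilon)n^2/t$ measurements, each read to $O(\log n)$ digits. For $t\geq2/\varepsilon$, the gap extends from $\varepsilon n^2$ to $(1-\varepsilon)n^2$.

It is the randomness of the measurements that makes the problem hard. If $t$ divides $n$, split each row of $\rd X$ into blocks $(x_0,\dots,x_{t-1})$ and measure $\sum_lB^{-l}x_l$ for each block. These are exactly $n^2/t$ rank-1 measurements, and their base-$B$ expansions almost surely list the digits of $\rd X$.

In the setting of \cite{wv}, the distribution of the entries is fixed while their number grows. The same gap occurs there for recovery to polynomially many digits.

\begin{theorem}\label{th:fixed}
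Fix an integer $t\geq2$. Let $\rd X$ have i.i.d.\ entries distributed as $\sum_{j\geq2}(j!)^{-t}\mathsf d_j$, with the $\mathsf d_j$ independent and uniform on $\{0,\dots,j-1\}$. For fixed $\varepsilon\in(0,1)$, put $\beta=\lceil24/\varepsilon\rceil$ and $\Delta=2^{-n^{\beta+1}}$.
\begin{enumerate}
\item If $k\geq(1/t+\varepsilon)n^2$, then some decoder that reads polynomially many digits recovers $\rd X$ within distance $\Delta$ with probability $1-o(1)$.
\item If $k\leq(1-\varepsilon)n^2$ and standard LWE holds, then every efficient decoder does so with only negligible probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\sum_{i>j}(i-1)/i!=1/j!$, we have
\begin{align}\label{eq:tail}
0\leq(j!)^t\sum_{i>j}(i!)^{-t}\mathsf d_i\leq\frac1{j+1}.
\end{align}
The support of an entry is thus covered by $j!$ intervals of length $(j!)^{-t}$, for every $j$. As $\log(j+1)!/\log j!\to1$, its upper Minkowski dimension is at most $1/t$. Item i) follows from Lemma~\ref{lem:search} with $s=(1/t+\varepsilon/2)n^2$.

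For ii), let $j_0=n^\beta$ and condition on the digit matrices with index $j<j_0$. By Lemma~\ref{lem:cube}, what remains is an $n^7$-admissible expansion whose first digit is $\rd D_{j_0}$. For large $n$, we have $\Delta(j_0!)^t\leq1/4$. By \eqref{eq:tail}, an estimate within distance $\Delta$ then yields $\rd D_{j_0}$ upon multiplying by $(j_0!)^t$, rounding, and reducing modulo $j_0$. Now apply Lemma~\ref{lem:first} below.
\end{proof}

\section{Proof of Theorem~\ref{th1}}\label{sec:pth1}

Fix $c$, and take $(\widetilde\Phi,h)$ from Proposition~\ref{prp:lossy}, independent of $\rd D$. For each $\dt D\in\setD$, forming $\Phi(\dt D)+\sigma\dt\xi$, running $g$, and comparing the output with $\dt D$ is a test of $\Phi$. Replacing $\Phi$ by $\widetilde\Phi$ therefore changes $P$ by a negligible amount. The total variation distance between $\dt y+\sigma\dt\xi$ and $\dt y'+\sigma\dt\xi$ is at most $\norm{\dt y-\dt y'}_2/\sigma$, so Item iii) of Proposition~\ref{prp:lossy} gives
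\begin{align}
P\leq\opP\big[g(\widetilde\Phi,h(\rd D)+\sigma\dt\xi)=\rd D\big]+N^{-c}/\sigma+\negl.
\end{align}
Once $\widetilde\Phi$, $h$, $\dt\xi$, and the randomness of $g$ are fixed, the output of $g$ on the right-hand side takes at most $\Lambda(R)$ values, and $\rd D$ is still uniform. The probability on the right is thus at most $\Lambda(R)/|\setD|$. Since $c$ was arbitrary, i) follows.

For ii), take $\ell=\lceil N^\gamma\rceil$ with $\gamma=\alpha\varepsilon/20$. For large $N$, we have $\log(6\ell^4)\leq5\gamma\log N\leq(\varepsilon/4)\log R$. Moreover, $\ell w\log(3\ell NR)=o(\log|\setD|)$ because $\gamma<\alpha$. Together with \eqref{eq:threshold}, this yields
\begin{align}\label{eq:slack}
\log\Lambda(R)\leq\big((1-\varepsilon)(1+\tfrac\varepsilon4)+o(1)\big)\log|\setD|\leq\big(1-\tfrac\varepsilon2\big)\log|\setD|.
\end{align}
Hence $\Lambda(R)/|\setD|$ is negligible.\qed

\section{Proof of Proposition~\ref{prp:lossy}}\label{sec:plossy}

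We use Lemma~\ref{lem:hidden} below, with a sufficiently large constant $c'$.

For the dense ensemble, apply the lemma with $d=N$ and identify matrices with vectors. Let $\widetilde\Phi$ have the rows $\tilde{\rd a}_i$, and set
\begin{align}
\Psi(\dt D)_i=\ell^{-1}\langle\rd M\rd u_i+\rd z_i,\dt D\rangle=\ell^{-1}\langle\rd u_i,\rd M\tp\dt D\rangle+\ell^{-1}\langle\rd z_i,\dt D\rangle.
\end{align}
Call $\rd M\tp\dt D$ the \emph{label} of $\dt D$.

For the rank-1 ensemble, apply the lemma twice, independently, with $d=m$ and $d=n$, and mark the second set of variables by primes. Let $\widetilde\Phi$ have the measurement vectors $\tilde{\rd a}_i$ and $\tilde{\rd a}'_i$, and set
\begin{align}
\Psi(\dt D)_i&=\ell^{-2}(\rd M\rd u_i+\rd z_i)\tp\dt D(\rd M'\rd u'_i+\rd z'_i)\\
&=\ell^{-2}\big(\rd u_i\tp(\rd M\tp\dt D)(\rd M'\rd u'_i+\rd z'_i)+\rd z_i\tp(\dt D\rd M')\rd u'_i\big)+\ell^{-2}\rd z_i\tp\dt D\rd z'_i.
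\end{align}
Here, the label of $\dt D$ is the pair $(\rd M\tp\dt D,\dt D\rd M')$.

Item i) follows from the lemma; in the rank-1 case, we replace the two families of vectors one after the other. In both cases, the label consists of $\ell w$ integers of modulus at most $\ell NR$, so it takes at most $(3\ell NR)^{\ell w}$ values. Among the integer matrices with a given label, each coordinate $\Psi(\dt D)_i$ stays in a single coset of $\ell^{-2}\Z$. Such a coset has at most $5\ell^4R$ points in $[-2\ell^2R,2\ell^2R]$. Define
\begin{align}
h(\dt D)=\begin{cases}\Psi(\dt D),&\text{if }\norm{\Psi(\dt D)}_\infty\leq2\ell^2R,\\ \dt 0,&\text{otherwise.}\end{cases}
\end{align}
Then $h$ takes at most $(5\ell^4R)^k(3\ell NR)^{\ell w}+1\leq\Lambda(R)$ values, which is ii).

We turn to iii), where we may assume $c\geq1$. The entries of the measurement vectors are bounded by $\ell$, and $k$ and $R$ are polynomial. For $c'$ large enough, \eqref{eq:hidden} therefore gives
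\begin{align}\label{eq:close}
\norm{\widetilde\Phi(\dt D)-\Psi(\dt D)}_2\leq N^{-c},\quad\text{for all }\dt D\in\setD.
\end{align}
It remains to show that $h(\dt D)=\Psi(\dt D)$ except with negligible probability. For the rank-1 ensemble, the singular value decomposition yields
\begin{align}
\opE\exp\Big(\frac{\langle\rd A_i,\dt D\rangle}{2R}\Big)=\prod_j\Big(1-\frac{\sigma_j(\dt D)^2}{4R^2}\Big)^{-1/2}\leq\Big(1-\frac14\Big)^{-1/2}\leq2.
\end{align}
For the dense ensemble, this expectation is at most $\mathrm e^{1/8}\leq2$. By symmetry and Markov's inequality, $\opP[\norm{\Phi(\dt D)}_\infty>\ell^2R]\leq4k\mathrm e^{-\ell^2/2}$, which is negligible as $\ell\geq\log N$. Apply i) to the test that computes $\norm{\Phi(\dt D)}_\infty$ to accuracy $1/4$ and compares the result with $\frac32\ell^2R$. It follows that $\opP[\norm{\widetilde\Phi(\dt D)}_\infty>\frac74\ell^2R]$ is negligible, uniformly in $\dt D$. In view of \eqref{eq:close}, this proves iii).\qed

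\begin{lemma}\label{lem:hidden}
Assume $\mathrm{LWE}(\ell)$, let $d$ be polynomial, and fix $c'$. There are jointly distributed $\rd M\in\Z^{d\times\ell}$ with $\norm{\rd M}_\infty\leq\ell$ and $\rd u_i\in[0,1)^\ell$, $\rd z_i\in\Z^d$, $\tilde{\rd a}_i\in[-\ell,\ell]^d$, $i=1,\dots,k$, such that
\begin{align}\label{eq:hidden}
\norm{\tilde{\rd a}_i-\ell^{-1}(\rd M\rd u_i+\rd z_i)}_\infty\leq N^{-c'}
\end{align}
and $(\tilde{\rd a}_1,\dots,\tilde{\rd a}_k)\approx(\rd a_1,\dots,\rd a_k)$, where the $\rd a_i$ are independent standard Gaussian vectors. Each entry of $\tilde{\rd a}_i$ has a polynomially bounded density.
\end{lemma}
\begin{proof}
Take $q\geq N^{c'+1}$ and $\chi$ from Definition~\ref{def:lwe}. Let $\rd M$ and $\rd e_i\in\Z^d$ have i.i.d.\ entries with distribution $\chi$, let the $\rd v_i$ be uniform on $\{0,\dots,q-1\}^\ell$, and set
\begin{align}
\rd w_i=\rd M\rd v_i+\rd e_i\bmod q\ \in\{0,\dots,q-1\}^d.
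\end{align}
The list $(\rd w_i)$ is indistinguishable from a uniform one. To see this, replace the $d$ coordinates by uniform variables one at a time. Each step is an instance of Definition~\ref{def:lwe}, with a row of $\rd M$ as $\rd s$, in which the test generates the other coordinates itself.

Next, put $\rd x_i=(\rd w_i+\rd r_i)/q$, with the $\rd r_i$ independent and uniform on $[0,1)^d$. Let $\varphi_\ell$ be the centered Gaussian density with variance $\ell^2$. Independently for each entry $x$ of $\rd x_i$, draw $y\in(x+\Z)\cap[-\ell^2,\ell^2)$ with probability $\varphi_\ell(y)/S(x)$, where $S(x)$ is the normalizing sum, and let $y/\ell$ be the corresponding entry of $\tilde{\rd a}_i$. Its density is at most $q\ell$. Poisson summation and the Gaussian tail bound give $S(x)=1+O(\mathrm e^{-\ell^2/2})$, uniformly in $x$. If the $\rd w_i$ were uniform, the entries $x$ would be independent and uniform on $[0,1)$, and $y$ would have density $(1+O(\mathrm e^{-\ell^2/2}))\varphi_\ell$ on $[-\ell^2,\ell^2)$. The $\tilde{\rd a}_i$ would then be within negligible total variation distance of the $\rd a_i$. This proves the indistinguishability.

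Finally, with $\rd u_i=\rd v_i/q$, the construction gives $\ell\tilde{\rd a}_i=\rd M\rd u_i+\rd z_i+(\rd e_i+\rd r_i)/q$ for some $\rd z_i\in\Z^d$. As $\norm{\rd e_i+\rd r_i}_\infty\leq2\ell$, we obtain \eqref{eq:hidden}.
\end{proof}

\section{Proof of Theorem~\ref{th2}}\label{sec:pth2}

Choose $\ell$ as in the proof of Item ii) of Theorem~\ref{th1}. Since $w\leq2n$, the bound \eqref{eq:slack} holds. For $T=1/(8\sqrt n)$, the second term on the right-hand side of \eqref{eq:adm} vanishes, and the third is $o(\log|\setD|)$. The expansion \eqref{eq:selfsim} is therefore $T$-admissible. Moreover, $\norm{Q\rd X-\rd D_1}_2\leq R/(Q-1)\leq1/4$. An estimate within distance $1/(5Q)$ of $\rd X$ thus yields $\rd D_1$ upon multiplying by $Q$ and rounding. The theorem now follows from the next lemma.\qed

\begin{lemma}\label{lem:first}
Assume $\mathrm{LWE}(\ell)$. If $\rd X$ has a $T$-admissible expansion with first digit $\rd D_1$, then $\opP[g(\Phi,\Phi(\rd X))=\rd D_1]$ is negligible for every efficient $g$.
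\end{lemma}
\begin{proof}
Fix $c>0$ and put $\sigma=N^{-c}$. Conditionally on $\rd D_1$, the matrix $\rd X$ has a $T$-admissible expansion with deterministic part $\dt X_0+\lambda_1\rd D_1$ and digits $\rd D_2,\rd D_3,\dots$, and comparing the output of $g$ with $\rd D_1$ is a test. By Proposition~\ref{prp:flood},
\begin{align}\label{eq:addnoise}
\opP[g(\Phi,\Phi(\rd X))=\rd D_1]\leq\opP[g(\Phi,\Phi(\rd X)+\sigma\lambda_2\dt\xi)=\rd D_1]+C_0k\sigma/T+\negl.
\end{align}
On the right-hand side, condition on $\rd D_2,\rd D_3,\dots$ instead. This fixes $\dt W=\rd X-\lambda_1\rd D_1$. The mapping $(\Phi,\dt y)\mapsto g(\Phi,\lambda_1\dt y+\Phi(\dt W))$ is then an efficient decoder for $\rd D_1$ at the inverse-polynomial noise level $\sigma\lambda_2/\lambda_1$. By Item i) of Theorem~\ref{th1} and \eqref{eq:adm}, the probability on the right-hand side of \eqref{eq:addnoise} is negligible. Since $c$ was arbitrary, the claim follows.
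\end{proof}

\section{Proof of Proposition~\ref{prp:flood}}\label{sec:pflood}

We introduce noise below the last digit that the test reads, and then raise its level one scale at a time. Fix a test, let $p$ be its precision, and fix a constant $c$. Put $J=p+3N$, $\eta=\min\{1,\sigma,TN^{-c}\}$, and
\begin{align}
\rd y_0=\Phi(\rd X)+\sigma\lambda_1\dt\xi,\qquad\rd y_j=\Phi(\rd X)+\eta\lambda_j\dt\xi,\quad j=1,\dots,J.
\end{align}

We first show that $\rd y_J$ and $\Phi(\rd X)$ are presented to the test by the same digits, except with negligible probability. Given $\rd D_2,\rd D_3,\dots$, at most one value of $\rd D_1$ leads to $\norm{\rd X}_2<\lambda_1/2$, so this event has probability at most $1/|\setD_1|$. Given $\rd X$ and, in the rank-1 case, $\rd b_i$, the $i$-th measurement is a centered Gaussian variable with standard deviation $\varsigma=\norm{\rd X}_2$ or $\varsigma=\norm{\rd X\rd b_i}_2$. The latter is at least $\norm{\rd X}_2/\sqrt n$ times the modulus of a standard Gaussian variable. Outside an event of negligible probability, we therefore have
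\begin{align}
\varsigma\geq2^{-N}\lambda_1\quad\text{and}\quad\norm{\eta\lambda_J\dt\xi}_\infty\leq N2^{1-J}\lambda_1\leq\tau:=2^{-p-2N}\lambda_1.
\end{align}
By unimodality, a Gaussian variable with such a standard deviation is within distance $\tau$ of $2^{-p}\Z$ with probability at most $2\tau(2^p+1/\varsigma)\leq2^{2-N}$. A union bound over the $k$ measurements proves the assertion.

Next, let $1\leq j<J$, and condition on all digits except $\rd D_j$. This fixes $\dt W=\rd X-\lambda_j\rd D_j$. The efficient mapping $\dt y\mapsto\lambda_j\dt y+\Phi(\dt W)$ takes
\begin{align}
\Phi(\rd D_j)+\eta(\lambda_{j+1}/\lambda_j)\dt\xi\quad\text{and}\quad\Phi(\rd D_j)+\eta\dt\xi
\end{align}
to $\rd y_{j+1}$ and $\rd y_j$, respectively. The radii $R_j$, the reciprocals of these two noise levels, and the sizes of the composed tests obey polynomial bounds that are uniform over $j<J$. Lemma~\ref{lem:raise} below thus yields
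\begin{align}
(\Phi,\rd y_{j+1})\approx_{C_0kN^{-c}}(\Phi,\rd y_j),
\end{align}
uniformly in $j$. The same argument, with the digit $\rd D_1$ and the noise levels $\eta$ and $\sigma$, gives $(\Phi,\rd y_1)\approx_{C_0k\sigma/T}(\Phi,\rd y_0)$. Altogether, the probabilities that the test accepts $(\Phi,\Phi(\rd X))$ and $(\Phi,\rd y_0)$ differ by at most
\begin{align}
C_0k\sigma/T+C_0JkN^{-c}+\negl.
\end{align}
As $c$ is arbitrary and $J$ does not depend on $c$, this proves the proposition.\qed

\begin{lemma}\label{lem:raise}
Assume $\mathrm{LWE}(\ell)$, and let $m=n$. Let $\rd D$ be uniform on a digit set $\setD$ of radius $R$ that satisfies \eqref{eq:adm}, and let $0<\sigma\leq\sigma'$. If $R$, $T$, $1/\sigma$, and $\sigma'$ are polynomial, then
\begin{align}
(\Phi,\Phi(\rd D)+\sigma\dt\xi)\approx_{C_0k\sigma'/T}(\Phi,\Phi(\rd D)+\sigma'\dt\xi).
\end{align}
\end{lemma}
\begin{proof}
We raise the noise level in one measurement at a time. It suffices to compare two experiments in which measurement $i$ has noise level $\sigma$ and $\sigma'$, respectively, while every other measurement has the same level, at least $\sigma$, in both. We show that the acceptance probabilities differ by at most $C_0\sigma'/T+\negl$.

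Fix $c$, and take $(\widetilde\Phi,h)$ from Proposition~\ref{prp:lossy}, independent of $\rd D$ and $\rd A=\rd A_i$. In both experiments, replace all measurement matrices except $\rd A$ by those of $\widetilde\Phi$. For each value of $\rd D$, the experiment is a test of these matrices, so the effect is negligible. Then replace $\widetilde\Phi(\rd D)_l$ by $h(\rd D)_l$ for all $l\neq i$. This costs at most $N^{-c}/\sigma+\negl$ in total variation.

Now fix $(\widetilde\Phi,h)$. In both experiments, the input of the test is the same randomized function of $h(\rd D)$, of $\rd A$ (with its factors, in the rank-1 case), and of the $i$-th noisy measurement. Let $f$ be the conditional density of $\langle\rd A,\rd D\rangle+\sigma\xi_i$ given $\rd A$ and $h(\rd D)$. In the second experiment, $f$ is replaced by $f*\varphi$, where $\varphi$ is the centered Gaussian distribution with variance $\sigma'^2-\sigma^2$. Since $c$ is arbitrary, it remains to prove that, uniformly in $h$,
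\begin{align}\label{eq:goal}
\opE\norm{f-f*\varphi}_{L^1}\leq C_0\sigma'/T+\negl.
\end{align}

Fix a Schwartz function $\psi$ whose Fourier transform $\hat\psi(\omega)=\int\psi(x)\mathrm e^{\mathrm i\omega x}\,\mathrm dx$ takes values in $[0,1]$ and equals one on $[-1,1]$. Set $\psi_T(x)=\psi(x/T)/T$, $C_0=\norm{\psi'}_{L^1}$, and $f_1=f-f*\psi_T$. Translating $\psi_T$ by $x$ changes it by at most $C_0|x|/T$ in $L^1$, and hence
\begin{align}\label{eq:split}
\norm{f-f*\varphi}_{L^1}\leq\norm{\psi_T-\psi_T*\varphi}_{L^1}+2\norm{f_1}_{L^1}\leq C_0\sigma'/T+2\norm{f_1}_{L^1}.
\end{align}
With $\phi$ and $\vartheta$ as in Lemma~\ref{lem:fourier} below, $\hat f_1(\omega)=(1-\hat\psi(T\omega))\phi(\omega)\mathrm e^{-\sigma^2\omega^2/2}$. This vanishes for $|\omega|\leq1/T$, so Plancherel's theorem gives $\opE\norm{f_1}_{L^2}^2\leq\vartheta^2/\sigma$. Furthermore, $\opE\int|x|f(x)\,\mathrm dx\leq R+\sigma$, and therefore $\opE\int|x||f_1(x)|\,\mathrm dx=O(R+\sigma+T)$. Using the Cauchy--Schwarz inequality on $\{|x|\leq1/\vartheta\}$ and this moment bound on the complement, we get
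\begin{align}
\opE\norm{f_1}_{L^1}\leq\sqrt{2\vartheta/\sigma}+O(\vartheta(R+\sigma+T)).
\end{align}
The right-hand side is negligible, so \eqref{eq:split} implies \eqref{eq:goal}.
\end{proof}

The last lemma rests on the second-moment computation familiar from Kaufman's proof of Marstrand's projection theorem \cite{kaufman}. It takes the place of the leftover hash lemma in \cite{akpw}.

\begin{lemma}\label{lem:fourier}
Let $m=n$, and let $\rd D$ be uniform on a digit set $\setD$ of polynomial radius $R$ that satisfies \eqref{eq:adm}. Let $h$ be a deterministic function on $\setD$ with at most $\Lambda(R)$ values, let $\rd A$ be a measurement matrix independent of $\rd D$, and set
\begin{align}
\phi(\omega)=\opE\big[\mathrm e^{\mathrm i\omega\langle\rd A,\rd D\rangle}\,\big|\,\rd A,h(\rd D)\big].
\end{align}
There is a negligible $\vartheta>0$, not depending on $h$, such that $\opE|\phi(\omega)|^2\leq\vartheta^2$ for all $|\omega|\geq1/T$.
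\end{lemma}
\begin{proof}
Let $\rd D'$ be a conditionally independent copy of $\rd D$ given $h(\rd D)$, and put $\rd Z=\rd D-\rd D'$. Then
\begin{align}\label{eq:charfun}
\opE|\phi(\omega)|^2=\opE\,\mathrm e^{\mathrm i\omega\langle\rd A,\rd Z\rangle}\leq\opE\prod_{j=1}^n\big(1+\omega^2\sigma_j(\rd Z)^2\big)^{-1/2}.
\end{align}
For the rank-1 ensemble, the last step is an equality, by the singular value decomposition. For the dense ensemble, it follows from $\mathrm e^{-x/2}\leq(1+x)^{-1/2}$.

Let $r=\lceil\log^2N\rceil$, so that $r<n$ for large $N$, and let $\mathcal E$ be the set of integer matrices $\dt Z$ with $\norm{\dt Z}_2\leq2R$ and $\sigma_{r+1}(\dt Z)\leq2T$. If $\rd Z\notin\mathcal E$ and $|\omega|\geq1/T$, the product in \eqref{eq:charfun} is at most $5^{-r/2}$, which is negligible. It therefore suffices to show that $\opP[\rd Z\in\mathcal E]$ is negligible.

Every $\dt Z\in\mathcal E$ is within distance $2T\sqrt n$ of its best rank-$r$ approximation. We can write the latter as $\dt F\dt G\tp$, where $\dt F,\dt G\in\R^{n\times r}$ have entries of modulus at most $2R$. Rounding these entries towards zero to multiples of $1/(100NR)$ changes each entry of $\dt F\dt G\tp$ by at most $r/(25N)$. Thus $\mathcal E$ is covered by at most $(401NR^2)^{2nr}=\exp(O(n\log^3N))$ balls of radius $2T\sqrt n+1/8$. Counting entry by entry, we see that each such ball contains at most $\lfloor4T\sqrt n+5/4\rfloor^N$ integer matrices.

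Finally, given $\rd D$, the matrix $\rd D'$ is uniform on the fiber $\mathcal F$ of $h$ that contains $\rd D$. Summing over the fibers and using \eqref{eq:adm}, we obtain
\begin{align}
\opP[\rd Z\in\mathcal E]\leq\sum_{\mathcal F}\frac{|\mathcal F|}{|\setD|}\,\frac{|\mathcal E|}{|\mathcal F|}\leq\frac{\Lambda(R)\,|\mathcal E|}{|\setD|}\leq\exp\big(O(n\log^3N)-n\log^4N\big),
\end{align}
which is negligible.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:search}}\label{app}

Fix $\zeta$ with $1/(1+\varepsilon)<\zeta<1$. A standard Gaussian variable $\mathsf g$ satisfies $\opE|\mathsf g|^{-\zeta}<\infty$. For $\dt Z\neq\dt 0$, the measurement $\langle\rd A_i,\dt Z\rangle$ is distributed as $\norm{\dt Z}_2\,\mathsf g$ or as $\norm{\dt Z\rd b_i}_2\,\mathsf g$, and $\norm{\dt Z\rd b_i}_2\geq\norm{\dt Z}_2|\mathsf g'|/\sqrt N$ for a standard Gaussian variable $\mathsf g'$ independent of $\mathsf g$. Markov's inequality therefore gives a constant $C_\zeta$ such that
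\begin{align}\label{eq:smallball}
\opP\big[|\langle\rd A_i,\dt Z\rangle|\leq\tau\big]\leq C_\zeta\big(\sqrt N\tau/\norm{\dt Z}_2\big)^\zeta,\quad\text{for all }\tau>0.
\end{align}
Let $\delta=(\Delta/N)^{C'-1}$, and let $\mathcal V$ be the set of centers of a minimal cover of $\setU$ by $\delta$-balls. Given $\dt y=\Phi(\dt X)+\sigma\dt\xi$, the decoder returns a $\widehat{\dt X}\in\mathcal V$ that minimizes $\norm{\dt y-\Phi(\dt V)}_\infty$ over $\dt V\in\mathcal V$, as computed from $O(\log(N/\delta))$ digits of the data. With probability $1-o(1)$, we have $\norm{\rd A_i}_2\leq N$ for all $i$, and noise and truncation together change each of these residuals by at most $\delta$. Comparison with a center within distance $\delta$ of $\dt X$ then shows that $\norm{\Phi(\widehat{\dt X}-\dt X)}_\infty\leq(N+2)\delta\leq3N\delta$. By \eqref{eq:smallball} and $s\leq k/(1+\varepsilon)$, the probability that some center at distance more than $\Delta$ from $\dt X$ satisfies this inequality is at most
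\begin{align}
\Big((N^C/\delta)^{1/(1+\varepsilon)}\,C_\zeta\,(3N^{3/2}\delta/\Delta)^\zeta\Big)^k.
\end{align}
Since $\zeta>1/(1+\varepsilon)$, this is at most $1/N$ if the constant $C'$ is large enough.\qed

\end{document}
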